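# A short proof of the evidence bound for Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Dirichlet process mixture is fitted to data from a finite mixture, its marginal likelihood falls below the parametric order by a power of the sample size, and its posterior contracts at nearly the parametric rate. This theorem of Hairault, Robert and Rousseau underlies the consistency of the Bayes factor between the two models. We give a short proof in which both statements come from Hoeffding's inequality, applied to finitely many bounded functions of the data. The evidence bound needs no sieve, entropy computation, Fourier analysis or inverse inequality for general mixing measures, and it uses only first-order identifiability.

## 1 Introduction

Finite mixtures and Dirichlet process mixtures (DPM) are two standard Bayesian descriptions of a heterogeneous population. The first fixes the number of components. The second (Ferguson, 1983; Lo, 1984) draws a mixing measure $P$ with infinitely many atoms from a Dirichlet process $\Pi$. One chooses between them by comparing marginal likelihoods, or evidences. For a sample $\boldsymbol y=(y_1,\dots,y_n)$, the evidence of the DPM is

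$$m_{DP}(\boldsymbol y)=\int\prod_{i=1}^n f_P(y_i)\,d\Pi(P),\qquad f_P=\int f_\theta\,dP(\theta).$$

Consistency of Bayes factors against nonparametric alternatives was studied by Dass and Lee (2004) for a point null and by McVinish et al. (2009) for a parametric null. The delicate step is to bound the nonparametric evidence from above when the null is true. Hairault, Robert and Rousseau (2022, Theorem 4.3), henceforth HRR, give such a bound for the DPM. If the data come from a finite mixture $f_0$ with $D$ free parameters, the evidence divided by the true likelihood is of smaller order than $n^{-(D+t)/2}$ for some $t>0$. The corresponding order for a regular parametric model is $n^{-D/2}$. The same theorem gives the $L_1$ contraction rate $(\log n)^q/\sqrt n$. For location kernels, Ascolani (2026) has since obtained a lower bound of order $n^{-(D+M)/2}$, where $M$ is the concentration parameter, and refers to HRR for the upper bound. We know of no other proof of that upper bound.

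The argument of HRR rests on a second-order inverse inequality, in the manner of Gassiat and van Handel (2014), which controls the local moments of $P$ by $\|f_P-f_0\|_1$. It serves first to compute the local entropy of a sieve and construct tests, and then to bound the prior mass of an $L_1$ ball. The second step also needs the mean of a Dirichlet process to have a bounded density, which is derived from its characteristic function and a hyperspherical integral.

Our starting point is that the evidence bound does not require testing $f_0$ against every distant $f_P$. It is enough to record a fixed finite list of empirical averages and to show that the prior rarely produces a $P$ compatible with them. Near the true mixing measure, these averages pin down $D$ coordinates of $P$: the relative masses of small balls around the true atoms, and the position of the heaviest atom in each ball. One more average pins down the mass of one more ball, and this produces $t$. The contraction rate needs no identifiability. It follows from the same testing lemma once the stick-breaking series is rounded.

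Several ingredients are borrowed. The reduction to a prior mass bound, the decomposition of $P$ over balls and the use of a negative moment of the largest weight all appear in HRR. Tests built from finitely many bounded functions go back to Schwartz (1965); see Nguyen and Wei (2026) for test functions in finite mixtures, and Ho and Nguyen (2016) for first-order identifiability. For the contraction rate we use the sign tests of Yatracos (1985), a stick-breaking truncation as in Shen et al. (2013), and small total variation balls as in Le Cam (1973).

Section 2 states the theorem and three lemmas, and Section 3 concludes. The remaining proofs are in the appendices.

## 2 Asymptotics of the evidence of a Dirichlet process mixture

Let $f_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be probability densities on a Euclidean sample space $\mathcal Y$. The prior $\Pi=DP(M,G_0)$ is the law of

$$P=\sum_{i\ge1}\varpi_i\delta_{\theta_i},\qquad \varpi_i=V_i\prod_{l<i}(1-V_l),\tag{1}$$

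where the $V_i\sim\mathrm{Beta}(1,M)$ and $\theta_i\sim G_0$ are all independent (Sethuraman, 1994). We also write $\Pi$ for the joint law of these variables.

Under $\mathbb P_0$, the observations are i.i.d. from $f_0=f_{P_0}$, where $P_0=\sum_{j=1}^{k_0}\varpi_j^0\delta_{\theta_j^0}$ has distinct atoms and positive weights. Set

$$D=k_0-1+dk_0,\qquad L_n(P)=\prod_{i=1}^n\frac{f_P(y_i)}{f_0(y_i)},\qquad Z_n=\int L_n\,d\Pi=\frac{m_{DP}(\boldsymbol y)}{\prod_i f_0(y_i)}.$$

As in the proof of HRR, the evidence bound concerns the ratio $Z_n$. The letter $C$ denotes a constant that may change from line to line.

### 2.1 Upper bound on the evidence and contraction rate

**Assumption A1** [Regularity]. For each $y$, the map $\theta\mapsto f_\theta(y)$ is continuous on $\Theta$. On closed balls $\bar B(\theta_j^0,\delta_0)\subset\Theta$ it is twice continuously differentiable, with $\|\nabla^2f_\theta\|\le H_2$ for some $H_2\in L^1$.

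**Assumption A2** [First-order identifiability]. Let $\nu$ be a nonnegative measure carried by finitely many points of $\Theta\setminus\{\theta_1^0,\dots,\theta_{k_0}^0\}$, and let $\alpha_j\in\mathbb R$, $\beta_j\in\mathbb R^d$. If

$$f_\nu+\sum_{j=1}^{k_0}\big(\alpha_jf_{\theta_j^0}+\beta_j^T\nabla f_{\theta_j^0}\big)=0\quad\text{a.e.},$$

then $\nu$ and all the $\alpha_j,\beta_j$ vanish.

**Assumption A3** [Boundary]. We have $\sup_\theta\|f_\theta\|_\infty<\infty$. For each $y$, $f_\theta(y)\to0$ as $\theta$ tends to a point of $\bar\Theta\setminus\Theta$, where $\bar\Theta$ is the closure of $\Theta$ in $\mathbb R^d\cup\{\infty\}$.

**Remark 2.1.** Assumption A1 is part of the assumption of the same name in HRR. Assumption A2 is the special case of their strong identifiability condition in which the Hessian coefficients are zero and the measure has finite support. Assumption A3 is theirs, with infinity counted as a boundary point, as it is when they take vague limits in their Lemma B.1. Their Assumption A4 is not needed.

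Three further conditions spell out what the original statement leaves tacit.

**Assumption G1.** $G_0$ has a bounded Lebesgue density on a neighbourhood of each $\theta_j^0$.

**Assumption G2.** For some $b\ge1$, all $j$ and all small $\rho>0$, $\;G_0(B(\theta_j^0,\rho))\ge\exp\{-C(\log(1/\rho))^b\}$.

**Assumption L.** For some $\Lambda<\infty$ and all $\theta,\theta'\in\Theta$, $\;\|f_\theta-f_{\theta'}\|_1\le\Lambda\|\theta-\theta'\|$.

**Remark 2.2.** Assumption G1 is weaker than integrability of the characteristic function of $G_0$, which HRR use through their Lemma 4.8. It cannot simply be dropped, since $k_0=1$ and $G_0=P_0$ give $Z_n=1$.

Assumption G2 holds with $b=1$ if the density of $G_0$ is bounded away from zero near the true atoms. HRR state no such condition, but contraction fails without one. For the kernel $\mathcal N(\theta,1)$ with $\Theta=[-2,2]$ and $P_0=\delta_0$, any $G_0$ carried by $[1,2]$ keeps $f_P$ away from $f_0$.

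Assumption L is the form in which HRR use their gradient envelope $H_1$: their Appendix D.1 applies it with $\Lambda=\|H_1\|_1$. Their list of assumptions prints $H_1\in L^2$, and we follow their proof. Remark B.1 below covers the $L^2$ reading when $f_0$ has a moment of some positive order. Without such a moment we make no contraction claim under that reading. Our evidence bound does not involve $H_1$ at all.

**Theorem 2.3.** *Let Assumption A1 hold.*

*(i) Under A2, A3 and G1, there is $t>0$ such that, for every $\epsilon>0$,*

$$\mathbb P_0\big(Z_n>\epsilon\,n^{-(k_0-1+dk_0+t)/2}\big)\longrightarrow0.\tag{2}$$

*(ii) Under G2 and L, if $G_0(\|\theta\|>u)=O(1/u)$ as $u\to\infty$, then for every $q>b$,*

$$\Pi\Big(\|f_P-f_0\|_1\le\frac{(\log n)^q}{\sqrt n}\;\Big|\;\boldsymbol y\Big)\longrightarrow1\quad\text{in }\mathbb P_0\text{-probability}.\tag{3}$$

The tail condition in (ii) is weaker than the bound $e^{-a_0u^\tau}$ assumed by HRR. The next two remarks are not used in the proof.

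**Remark 2.4.** The theorem applies to the location-scale kernel $\mathcal N(\mu,\sigma^2)$ on $\Theta=\mathbb R\times[\underline\sigma,\infty)$, with true scales larger than $\underline\sigma>0$. HRR leave location-scale kernels open. To check A2, note that $f_\theta$, $\partial_\mu f_\theta$ and $\partial_\sigma f_\theta$ equal $f_\theta$ times polynomials of degrees $0$, $1$ and $2$. Nonzero polynomial multiples of distinct Gaussian densities are linearly independent, as one sees by letting $y\to\infty$.

**Remark 2.5.** Even the full assumptions of HRR allow $f_Q=f_0$ with $Q\ne P_0$. Take $\Theta=[-1,1]$, $\mathcal Y=[0,1]$, $P_0=\delta_0$ and $Q$ uniform. Let $(\chi_l)_{l\ge1}$ be a basis of the polynomials satisfying $\chi(0)=\int\chi\,dQ=0$, scaled so that $\|\chi_l\|_{C^3}\le2^{-l}$, and put

$$f_\theta(y)=1+\sum_{l\ge1}\chi_l(\theta)\cos(2\pi ly).$$

Then $f_Q=f_0$. A linear relation among the kernels and their first two derivatives annihilates $1$ and every $\chi_l$, so it is a multiple of $Q-\delta_0$. Strong identifiability therefore holds, because it only concerns measures that vanish near $0$.

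Thus the inverse inequality used in Appendix D of HRR can fail under their assumptions. The constant in their Lemma B.1 depends on a radius, which is later chosen small in terms of that constant. Case 3 in the proof of Lemma 2.8 handles such kernels.

### 2.2 Technical lemmas

We first record two consequences of A1. By Scheffé's lemma, $\theta\mapsto f_\theta$ is continuous in $L^1$. By Taylor's formula, for each unit vector $e$,

$$\delta_0\,|e^T\nabla f_{\theta_j^0}|\le f_{\theta_j^0}+f_{\theta_j^0+\delta_0e}+\delta_0^2H_2/2 .$$

Hence $\|\nabla f_\theta\|$ has the integrable envelope $\|\nabla f_{\theta_j^0}\|+\delta_0H_2$ on $B(\theta_j^0,\delta_0)$. On this ball, $f_\theta$ is therefore Lipschitz in $L^1$, and $\int gf_\theta$ is continuously differentiable for every bounded $g$.

A *test family* is a finite nonempty set $\mathcal G$ of measurable functions $\mathcal Y\to[-1,1]$. We write $\|h\|_{\mathcal G}=\max_{g\in\mathcal G}|\int gh|$.

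**Lemma 2.6.** *For any test family $\mathcal G$, measurable set $A$ of mixing measures, $\delta>0$ and $c\in(0,1]$,*

$$\mathbb P_0\Big(\int_AL_n\,d\Pi>c\Big)\le\frac1c\Big\{\Pi\big(P\in A,\ \|f_P-f_0\|_{\mathcal G}\le2\delta\big)+4\,\#\mathcal G\;e^{-n\delta^2/2}\Big\}.$$

*Proof.* Let $E$ be the event that $|n^{-1}\sum_ig(y_i)-\int gf_0|\le\delta$ for all $g\in\mathcal G$. By Hoeffding's (1963) inequality, an average of $n$ i.i.d. variables in $[-1,1]$ deviates from its mean by more than $\delta$ with probability at most $2e^{-n\delta^2/2}$. So $\mathbb P_0(E^c)\le2\,\#\mathcal G\,e^{-n\delta^2/2}$, and $\mathbb P_{f_P}(E)\le2e^{-n\delta^2/2}$ whenever $\|f_P-f_0\|_{\mathcal G}>2\delta$. Since

$$\mathbb E_0\Big[\mathbf 1_E\int_AL_n\,d\Pi\Big]\le\int_A\mathbb P_{f_P}(E)\,d\Pi(P),$$

Markov's inequality gives the result. ∎

The next lemma turns linear independence into powers of $\delta$.

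**Lemma 2.7.** *Assume A1 and G1. Let $m\ge1$ and $0\le r\le\min(m,k_0)$. Let $x_1,\dots,x_{m+1}\in\Theta$ lie in the support of $G_0$, with $x_j=\theta_j^0$ for $j\le r$. Suppose that the functions*

$$f_{x_j}\quad(j\le m+1),\qquad\partial_lf_{x_j}\quad(j\le r,\ l\le d)\tag{4}$$

*are linearly independent in $L^1$. Then there are open balls $B_j$ centred at $x_j$, a test family $\mathcal G$ and $s>0$ such that, for each $\eta>0$, as $\delta\to0$,*

$$\Pi\Big(\|f_P-f_0\|_{\mathcal G}\le\delta,\ \min_{1\le j\le m}P(B_j)>\eta\Big)=O(\delta^{m-1+rd+s}).\tag{5}$$

The proof is in Appendix A.

**Lemma 2.8.** *Under A1, A2, A3 and G1, there are a test family $\mathcal G$ and $s>0$ such that*

$$\Pi(\|f_P-f_0\|_{\mathcal G}\le\delta)=O(\delta^{D+s}).$$

*Proof.* Put $f_\theta=0$ on $\bar\Theta\setminus\Theta$. By A3, $\theta\mapsto f_\theta(y)$ is then continuous on the compact space $\bar\Theta$. Let $S\subset\bar\Theta$ be the support of $G_0$. The probability measures on $S$ form a weakly compact set that carries $\Pi$.

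It suffices to prove the bound with $P$ restricted to an open neighbourhood of each such measure $Q$, allowing $\mathcal G$ and $s$ to depend on $Q$. We then take a finite subcover, the union of its test families and the smallest of its exponents. Note that the condition $\min_jP(B_j)>\eta$ in (5) defines a weakly open set.

*Case 1: $f_Q\ne f_0$ in $L^1$.* Choose a bounded set $Y\subset\mathcal Y$ with $\int_Y(f_Q-f_0)\ne0$, and let $\mathcal G=\{\mathbf 1_Y\}$. By A3 and dominated convergence, $\int_Yf_\theta$ is continuous on $\bar\Theta$. So $\|f_P-f_0\|_{\mathcal G}$ is bounded away from zero near $Q$, and the restricted event is empty for small $\delta$.

*Case 2: $Q=P_0$.* By G1, $S\cap\Theta$ contains a point $x_{k_0+1}$ other than the true atoms. Take $m=r=k_0$. The functions (4) are independent by A2, since the coefficient of $f_{x_{k_0+1}}$ in a linear relation can be taken nonnegative. Apply Lemma 2.7 with $\eta<\min_j\varpi_j^0$.

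*Case 3: $f_Q=f_0$ and $Q\ne P_0$.* Here $Q(\Theta)=\int f_Q=1$. Let $T$ be $\Theta\cap\operatorname{supp}Q$ with the true atoms removed, and let $\nu$ be the restriction of $Q$ to $T$. Then

$$f_\nu+\sum_j\big(Q\{\theta_j^0\}-\varpi_j^0\big)f_{\theta_j^0}=0 .$$

We have $\nu\ne0$, since otherwise A2 gives $Q=P_0$.

Suppose that $\{f_\theta:\theta\in T\}$ spans a finite-dimensional space. In finite dimension, an integrable random vector with values in a convex set has its mean in that set. (Otherwise the set lies on one side of a hyperplane through the mean, the vector lies almost surely in that hyperplane, and one concludes by induction on the dimension.) Thus $f_\nu/\nu(T)$ is a finite convex combination of kernels $f_\theta$ with $\theta\in T$, which contradicts A2.

So $T$ contains $D+2$ points with linearly independent kernels. Apply Lemma 2.7 to them with $m=D+1$, $r=0$ and $0<\eta<\min_jQ(B_j)$. ∎

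## 3 Conclusion and perspectives

The two halves of the theorem of HRR can be proved independently. The evidence bound comes from finitely many linear constraints on the prior. The contraction rate comes from the geometric decay of the stick-breaking weights.

The theorem asserts only that some $t>0$ exists, and our proof does not optimise it. Where the second-order inverse inequality is available, the computation of HRR gives a more explicit exponent. For the location kernels of Ascolani (2026), his lower bound shows that $t$ cannot exceed $M$. It would be of interest to find the best $t$ under first-order identifiability alone.

## Appendix A. Proof of Lemma 2.7

In this appendix $|\cdot|$ is the $\ell^1$ norm of a vector.

*The test family.* Since $L^\infty$ is the dual of $L^1$, there is a bounded $g:\mathcal Y\to\mathbb R^{m+1}\times(\mathbb R^d)^r$ such that $h\mapsto\int gh$ sends the functions (4) to the standard basis. Let $\mathcal G$ consist of the coordinates of $g$, rescaled to take values in $[-1,1]$.

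Put $u(\theta)=\int gf_\theta$. Then $u(x_j)=e_j$, and for $j\le r$ the derivative of $u$ at $x_j$ is the inclusion $J_j$ of the $j$th copy of $\mathbb R^d$. Choose the balls $B_1,\dots,B_{m+1}$ disjoint and so small that, for $\theta,\theta'\in B_j\cap\Theta$,

$$|u(\theta)-e_j|\le\tfrac12\quad(j\le m+1),\qquad|u(\theta)-u(\theta')-J_j(\theta-\theta')|\le\tfrac12|\theta-\theta'|\quad(j\le r).\tag{6}$$

By G1, we may also assume that $G_0$ has a bounded density on $B_1,\dots,B_r$.

*Conditioning.* Let $B_0$ be the rest of $\Theta$ and let $a_j=MG_0(B_j)$. Then $a_j>0$ for $j\ge1$. If $a_0=0$, omit the index $0$ below. By the self-similarity of the Dirichlet process (Ghosal and van der Vaart, 2017, Chapter 4), we can write

$$P=\sum_{j=0}^{m+1}p_jQ_j,\qquad p\sim\mathrm{Dirichlet}(a_0,\dots,a_{m+1}),\qquad Q_j\sim DP\big(a_j,G_0(\cdot\mid B_j)\big),$$

with $p,Q_0,\dots,Q_{m+1}$ independent.

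For $1\le j\le r$, write $Q_j$ in the form (1). Let $W_j$ be its largest weight and $\xi_j$ the first atom carrying that weight. The atoms are i.i.d. and independent of the weights. Hence $\xi_j$ has law $G_0(\cdot\mid B_j)$ and is independent of the weights and of the remaining atoms.

Condition on everything except $p$ and $\xi=(\xi_1,\dots,\xi_r)$. Then $X=\int gf_P=\int u\,dP$ is a function of $(p,\xi)$. For two values $(p,\xi)$ and $(p',\xi')$ with $p_0=p_0'$,

$$X-X'=\sum_{j=1}^{m+1}(p_j-p_j')\int u\,dQ_j+\sum_{j=1}^rp_j'W_j\big(u(\xi_j)-u(\xi_j')\big),$$

where $Q_j$ is evaluated at $\xi$. Compare this with $v=\sum_{j=1}^{m+1}(p_j-p_j')e_j+\sum_{j=1}^rp_j'W_jJ_j(\xi_j-\xi_j')$. By (6), $|X-X'-v|\le|v|/2$, so

$$\sum_{j=1}^{m+1}|p_j-p_j'|+\sum_{j=1}^rp_j'W_j|\xi_j-\xi_j'|=|v|\le2|X-X'|.\tag{7}$$

*Integration.* If both values belong to the event in (5), the right side of (7) is at most $C\delta$. For fixed $p_0$, the event therefore confines each $p_j$ to an interval of length $C\delta$, and each $\xi_j$ to a ball of radius $C\delta/(\eta W_j)$.

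In the coordinates $(p_0,p_2,\dots,p_{m+1})$, the Dirichlet density on the event is at most $C\eta^{-m}p_0^{a_0-1}p_{m+1}^{a_{m+1}-1}$. Up to constants depending on $\eta$:

- each $\xi_j$ contributes $(\delta/W_j)^d$, since its density is bounded;
- $p_2,\dots,p_m$ contribute $\delta^{m-1}$;
- $p_{m+1}$ contributes $\delta^s$, where $s=\min(1,a_{m+1})>0$;
- the final integral over $p_0$ is finite.

The conditional probability is thus at most $C_\eta\,\delta^{m-1+rd+s}\prod_{j\le r}W_j^{-d}$.

The $W_j$ are independent, so it remains to check that $\mathbb E\,W_j^{-d}<\infty$. Let $V_i\sim\mathrm{Beta}(1,a_j)$ be the stick-breaking variables of $Q_j$. Summing its first $d+1$ weights gives

$$(d+1)W_j\ \ge\ 1-\prod_{i\le d+1}(1-V_i)\ \ge\ \max_{i\le d+1}V_i\ \ge\ (V_1\cdots V_{d+1})^{1/(d+1)}.$$

Therefore $\mathbb E\,W_j^{-d}\le(d+1)^d\big(\mathbb E\,V_1^{-d/(d+1)}\big)^{d+1}<\infty$. ∎

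## Appendix B. Proof of Theorem 2.3

### B.1 Proof of the evidence bound (2)

Take $\mathcal G$ and $s$ from Lemma 2.8 and fix $0<t<s$. Apply Lemma 2.6 with $A$ the set of all mixing measures, $\delta=(\log n)/\sqrt n$ and $c=\epsilon n^{-(D+t)/2}$. For large $n$, the probability in (2) is at most

$$\frac C\epsilon\,n^{(D+t)/2}\Big\{\Big(\frac{\log n}{\sqrt n}\Big)^{D+s}+e^{-(\log n)^2/2}\Big\},$$

which tends to zero. ∎

### B.2 Proof of the contraction rate (3)

*Step 1: the denominator.* Let $\rho=n^{-2}$ and $v_j=\varpi_j^0/(\varpi_j^0+\dots+\varpi_{k_0}^0)$. In the representation (1), consider the event

$$U_n=\big\{|V_j-v_j|<\rho\ \text{ and }\ \|\theta_j-\theta_j^0\|<\rho\ \text{ for all }j\le k_0\big\}.$$

Each condition on $V_j$ has probability at least a constant times $\rho^{\max(1,M)}$. By G2, for a suitable $C_1$ and large $n$,

$$\Pi(U_n)\ge2\kappa_n,\qquad\kappa_n=\exp\{-C_1(\log n)^b\}.$$

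On $U_n$ we have $|\varpi_j-\varpi_j^0|\le k_0\rho$ for $j\le k_0$. The remaining weights sum to at most $\rho$, because $v_{k_0}=1$. The local Lipschitz property from Section 2.2 gives $\|f_P-f_0\|_1\le C\rho$, and so

$$\mathbb E_0|L_n(P)-1|\le\|f_P^{\otimes n}-f_0^{\otimes n}\|_1\le n\|f_P-f_0\|_1\le C/n.$$

Averaging over $U_n$ and applying Markov's inequality yields $\mathbb P_0(Z_n<\kappa_n)\le C/n$.

*Step 2: rounding.* Put $\eta=\kappa_n/\{n(1+\Lambda)\}$ and $N=\lceil(M+1)\log(1/\eta)\rceil$. Then

$$\mathbb E_\Pi\sum_{i>N}\varpi_i=\Big(\frac M{M+1}\Big)^N\le\eta .$$

Fix an $\eta$-net of $\Theta\cap\{\|\theta\|\le1/\eta\}$ with at most $C\eta^{-2d}$ points. For $i\le N$, replace $\theta_i$ by a nearest net point $\tilde\theta_i$, and round $\varpi_i$ down to a multiple $\tilde\varpi_i$ of $\eta/N$. The function $\tilde f=\sum_{i\le N}\tilde\varpi_if_{\tilde\theta_i}$ ranges over a deterministic finite set $\mathcal F$, with

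$$\log\#\mathcal F\le CN\log(N/\eta)\le C(\log n)^{2b}.$$

The error $\Delta=\|f_P-\tilde f\|_1$ satisfies

$$\Delta\le\sum_{i>N}\varpi_i+\eta+\sum_{i\le N}\varpi_i\|f_{\theta_i}-f_{\tilde\theta_i}\|_1 .$$

By Assumption L, the tail condition and the independence of weights and atoms,

$$\mathbb E_\Pi\Delta\le2\eta+\Lambda\eta+2G_0(\|\theta\|>1/\eta)\le C\kappa_n/n.$$

*Step 3: the numerator.* Let $\mathcal G=\{\operatorname{sign}(h-f_0):h\in\mathcal F\}$. Taking $g=\operatorname{sign}(\tilde f-f_0)$ gives

$$\|f_P-f_0\|_1\le\Delta+\int g(\tilde f-f_0)\le2\Delta+\|f_P-f_0\|_{\mathcal G}.$$

Set $\delta=(\log n)^q/(4\sqrt n)$ and $A=\{P:\|f_P-f_0\|_1>4\delta\}$. If $P\in A$ and $\|f_P-f_0\|_{\mathcal G}\le2\delta$, then $\Delta>\delta$. The expression in braces in Lemma 2.6 is therefore at most

$$\frac{C\kappa_n}{n\delta}+4\exp\big\{C(\log n)^{2b}-(\log n)^{2q}/32\big\}=o(\kappa_n),$$

since $q>b$. Taking $c=\epsilon\kappa_n$ for arbitrary $\epsilon\in(0,1)$ shows that $\kappa_n^{-1}\int_AL_n\,d\Pi\to0$ in probability. By Step 1,

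$$\Pi(A\mid\boldsymbol y)=Z_n^{-1}\int_AL_n\,d\Pi\longrightarrow0$$

in probability, which is (3). ∎

**Remark B.1.** With a gradient envelope $H_1\in L^2$, the counterpart of Assumption L is $\|f_\theta-f_{\theta'}\|_2\le\|H_1\|_2\|\theta-\theta'\|$. This also suffices for (3) if $\int\|y\|^af_0(y)\,dy<\infty$ for some $a>0$. Indeed, with $Y_n=\{y:\|y\|\le n^{1/a}\}$,

$$\|f_P-f_0\|_1=2\int(f_0-f_P)_+\le2\|f_P-f_0\|_{L^1(Y_n)}+C/n.$$

By the Cauchy–Schwarz inequality, Assumption L holds in $L^1(Y_n)$ with $\Lambda$ polynomial in $n$, so that $\log(1/\eta)\le C(\log n)^b$ still holds. Step 1 does not use L. Steps 2 and 3 apply in $L^1(Y_n)$, with the test functions multiplied by $\mathbf 1_{Y_n}$. Running them with an exponent $q'\in(b,q)$ gives (3).
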